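# A Single-Net Proof of Stable Prior Image-Constrained Reconstruction with Style-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An object can be estimated from few measurements if it shares most of its styles with a known prior image. Kelkar and Anastasio (2021) gave a recovery guarantee of this kind in terms of the average Jacobian of a generator. Their argument uses two layers of ellipsoid coverings, followed by chaining. In this study, the guarantee is proved with a single net in the latent space. The oscillation of the measurements between net points is bounded by solving one linear inequality for a best constant. The proof needs only a volume comparison, Markov's inequality and elementary chi-squared estimates. It gives the same error bound and order of measurements, with explicit constants.

## 1. Introduction

Generative models can make an underdetermined imaging problem stable by confining its solution to a set with few degrees of freedom. A style-based model allows a further reduction when a prior image is available, since some styles can be copied from that image. Kelkar and Anastasio (2021), abbreviated KA below, showed that a typical object is then stably recovered from a number of Gaussian measurements proportional, up to a logarithm, to the number of free latent coordinates. Neither the image dimension nor a global Lipschitz constant enters their bound.

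Their result has two parts. Theorem 4.1 of KA deduces recovery from a set-restricted eigenvalue condition (S-REC). Their Lemma 4.2, where most of the work lies, establishes that condition for Gaussian matrices. Its proof covers the latent ellipsoid using an external covering theorem, linearizes the generator on each ball, and covers each resulting ellipsoid in image space by the same theorem. The construction is then repeated at every dyadic scale and passed to the chaining argument of Bora et al. (2017).

In this study, both parts are proved from first principles. The covering theorem, the coverings in image space and the chain of nets are all removed.

**Related work.** The S-REC, its extension from a net by the triangle inequality, and its use for recovery are due to Bora et al. (2017), and these steps are retained. Their chaining argument uses a sequence of nets, a tail threshold for each level and an operator-norm estimate for the last remainder. Later versions of the S-REC adapt that proof (Liu & Scarlett, 2020; Berk, 2020). One could instead combine a matrix deviation inequality with Dudley's bound (Vershynin, 2018), but this moves the chaining into the cited theorems.

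The device used here, bounding a best constant in terms of itself, is familiar for linear subspaces from the proof of the restricted isometry property by Baraniuk et al. (2008). Its nonlinear counterpart, Lemma A.2, is an estimate of the type found in Kolmogorov's continuity criterion, from which the use of high moments is borrowed. Indyk and Naor (2007) prove a related estimate for doubling sets by chaining. Melbourne and Wang (2025, Appendix A) use a scaling argument for moments of the Brownian modulus of continuity. The contribution here is the short route to the recovery guarantee, rather than a new type of inequality.

Section 2 gives the background and Section 3 explains the approach. Section 4 states the results, which are discussed in Section 5. Appendix A contains the entire proof. Appendix B gives two examples concerning the interpretation of the original statements.

## 2. Background

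The measurements of an object $f\in\mathbb R^n$ are $g=Hf+\mathbf n$, where $H\in\mathbb R^{m\times n}$ and $\mathbf n$ is noise. Unmarked vector norms are Euclidean, and logarithms are natural.

### 2.1 Generative model-constrained reconstruction

**Definition 2.1** (Bora et al., 2017). The matrix $H$ satisfies $\text{S-REC}(S,\gamma,\Delta)$, with $\gamma>0$, if
$$\|H(f-f')\|\ge\gamma\|f-f'\|-\Delta\qquad\text{for all }f,f'\in S.$$

### 2.2 Style-based generators and the prior image

The model is that of KA. A synthesis network $G:\mathbb R^K\to\mathbb R^n$ takes $L$ styles of dimension $k$, so that $K=kL$. Under the latent distribution $p_w$, the styles are independent and identically distributed.

The map $\mathrm{LReL}_\alpha$ multiplies negative coordinates by $\alpha>1$ and fixes the others. It is assumed that $\mathrm{LReL}_\alpha(w)\sim\mathcal N(\bar v,\Sigma)$ for $w\sim p_w$, with $\Sigma$ invertible. Thus $\Sigma$ is block diagonal with $L$ equal blocks. Write
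$$\|x\|_\Sigma^2=x^\top\Sigma^{-1}x,\qquad \sigma=\|\Sigma^{1/2}\|_F=\sqrt{\operatorname{tr}\Sigma}.$$

The prior image is $G(w^{\rm PI})$. For multiples $p_1<p_2$ of $k$, the $P=p_2-p_1$ coordinates in $I=\{p_1+1,\dots,p_2\}$ are free, and the rest are copied from $w^{\rm PI}$. Let
$$B=\{w:\ \|\mathrm{LReL}_\alpha(w)-\bar v\|_\Sigma\le r,\ \ w_{I^c}=w^{\rm PI}_{I^c}\}.$$

## 3. Approach

### 3.1 A finer latent net replaces the image-space covering

At typical points the Jacobian has norm at most $\sqrt K a$, where $a$ is its mean Frobenius norm. A latent spacing of $\delta/(\sqrt K a)$ therefore controls the linear part of $G$ to accuracy $\delta$. The factor $\sqrt K$ costs nothing, because the root-mean-square semiaxis of the latent ellipsoid is at most $r\sigma/\sqrt K$. The ratio of these two lengths is $ar\sigma/\delta$, which is exactly the quantity in KA's measurement bound.

### 3.2 Rescaling replaces the chain of nets

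It remains to control $HG$ near each net point without a dependence on $n$. Let $W$ be the best constant in such a bound over *all* Hölder maps of exponent $q$. A ball is covered by $10^P$ balls of half the radius, and the same bound applies on each of them with a gain of $2^{-q}$. In the $L^{2m}$ norm, taking a maximum over these balls costs only $10^{P/(2m)}$. For $m\ge4P/q$ the gain exceeds the cost, giving $W\le2+2^{-q/2}W$.

## 4. Theoretical Analysis

Let $J(w)$ be the Jacobian of $G$, and define
$$\phi(t;w)=\sup_{\|h\|\le t}\|G(w+h)-G(w)-J(w)h\|.$$
The assumptions are those of KA, with expectations taken over $w\sim p_w$.

*1) Path length regularity.* With $a=\mathbb E\|J(w)\|_F>0$,
$$\mathbb E(\|J(w)\|_F-a)^2<b.\tag{AS1}$$

*2) Approximate local linearity.* For a positive function $\beta$ and all $t>0$,
$$\mathbb E\,\phi(t;w)^2\le\beta(t)^2.\tag{AS2}$$

Fix $\delta>0$, and put
$$\epsilon=\delta/a,\qquad \Delta=\delta+\sqrt K\beta(\delta/a).$$

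*3) Polynomial decay.* For the Gaussian S-REC, KA assume that $\beta$ decays polynomially below $\epsilon$. Only the following consequence is needed: for some $A\ge1$ and $0<q\le1/2$,
$$\sqrt K\beta(s\epsilon)\le As^{2q}\Delta\qquad(0<s\le1).\tag{AS3}$$
Any bound $\beta(t)\le Ct^d$ on $(0,\epsilon]$ with $d>0$ gives such constants. If $\beta$ is a polynomial with nonnegative coefficients and $\beta(0)=0$, one can take $A=1$ and $q=1/2$.

**Notation 4.1.** Consider the following properties of a point $w$:
$$\|J(w)\|_F\le\sqrt K a,\tag{P1}$$
$$\phi(t;w)\le\sqrt K\beta(t),\tag{P2}$$
$$\phi(2^{-j}\epsilon;w)\le A2^{-jq}\Delta\quad\text{for all integers }j\ge0.\tag{P2*}$$

KA's feasible set consists of the points of $B$ satisfying P1 and P2, with the scale $t$ left unspecified. Their proof that the object is feasible uses P2 at one scale, whereas their proof of the S-REC uses it at all dyadic scales. Both readings are treated here, along with an intermediate set:

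- $\tilde B_1$ consists of the points of $B$ satisfying P1, and P2 at $t=\epsilon$.
- $\tilde B_\infty$ consists of the points of $B$ satisfying P1, and P2 at every $t=2^{-j}\epsilon$, $j\ge0$.
- $\tilde B_*$ consists of the points of $\tilde B_1$ satisfying P2\*.

By AS3, $\tilde B_\infty\subseteq\tilde B_*\subseteq\tilde B_1$.

The object is $\tilde f=G(\tilde w)$, where $\tilde w_I=w_I$ and $\tilde w_{I^c}=w^{\rm PI}_{I^c}$ for independent $w,w^{\rm PI}\sim p_w$.

**Lemma 4.1** (Typical objects are feasible). *Assume AS1 and AS2, and let $r\ge\sqrt K+\sqrt{2\log K}$. Then*
$$\Pr(\tilde w\notin\tilde B_1)\le\frac{3+b/a^2}{K}.$$
*If AS3 also holds, then*
$$\Pr(\tilde w\notin\tilde B_*)\le\frac{3+b/a^2+1/q}{K}.$$

The condition on $r$ makes explicit the radius $\sqrt K(1+o(1))$ in KA's property P3.

**Lemma 4.2** (Set-restricted eigenvalue condition). *Assume AS3. Fix any $w^{\rm PI}$, $r>0$ and $0<\tau<1$. Let $H$ have independent $\mathcal N(0,1/m)$ entries, where*
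$$m\ge\frac{8P}{\tau^2}\left[\log\Big(2+\frac{4ar\sigma}{\delta}\Big)+\frac1q\log\frac{192A}{q}\right].\tag{1}$$
*With probability at least $1-e^{-\tau^2m/4}$, the matrix $H$ satisfies $\text{S-REC}(G(\tilde B_*),1-\tau,\Delta)$, and hence also $\text{S-REC}(G(\tilde B_\infty),1-\tau,\Delta)$.*

For fixed decay constants and $ar\sigma/\delta\ge2$, condition (1) is KA's requirement
$$m=\Omega\Big(\frac{p_2-p_1}{\tau^2}\log\frac{ar\sigma}{\delta}\Big).$$
Their main text prints $\|\Sigma\|_F$ in place of $\sigma$, but $\sigma$ is the quantity derived in their appendix. The restriction $\delta\le a\sigma/(72\sqrt K)$ imposed there is not needed.

**Theorem 4.1** (Stable recovery). *Assume AS1 and AS2, and let $r\ge\sqrt K+\sqrt{2\log K}$. Take $T=\tilde B_1$ or, under AS3, $T=\tilde B_*$. Given $g=H\tilde f+\mathbf n$, let $\hat f$ be any minimizer of $\|g-Hf\|$ over $f\in G(T)$.*

*(i) With probability $1-O(1/K)$ over $w,w^{\rm PI}$, for every $H$ satisfying $\text{S-REC}(G(T),\gamma,\Delta)$ and every $\mathbf n$,*
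$$\|\hat f-\tilde f\|\le\frac1\gamma\Big(2\|\mathbf n\|+\delta+\sqrt K\beta(\delta/a)\Big).\tag{2}$$

*(ii) If $T=\tilde B_*$ and $H$ is drawn independently as in Lemma 4.2, then (2) holds with $\gamma=1-\tau$, with probability at least $1-O(1/K)-e^{-\tau^2m/4}$.*

*The $O(1/K)$ terms are those of Lemma 4.1.*

## 5. Discussion and Conclusion

Theorem 4.1(i) with $T=\tilde B_1$ is KA's theorem, and Lemma 4.2 on $\tilde B_\infty$ is their measurement bound. Each is obtained under the reading of P2 that its original proof uses. The readings cannot be exchanged: Appendix B shows that the Gaussian S-REC can fail on $\tilde B_1$, and that $\tilde B_\infty$ can be empty. Both statements hold on $\tilde B_*$, which allows them to be combined in part (ii).

The proof of Lemma 4.2 uses $G$ only through a local Hölder bound, so it also applies to the Lipschitz generators of Bora et al. (2017). Iterating the inequality for $W$ would reproduce a dyadic argument. Solving it directly makes the levels, links and thresholds of that argument unnecessary.

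As in KA, the guarantee concerns a minimizer of a nonconvex problem. It does not assert that a gradient method finds one.

## Appendix A. Theoretical Analysis

Two standard facts about $\xi\sim\mathcal N(0,I_d)$ are used. First, for $x>0$,
$$\Pr\big(\|\xi\|\ge(1+x)\sqrt d\big)\le e^{-dx^2/2},\qquad \Pr\big(\|\xi\|\le(1-x)\sqrt d\big)\le e^{-dx^2/2}.\tag{3}$$
These follow from the Chernoff bound $(y^2e^{1-y^2})^{d/2}$ at $y=1\pm x>0$, together with $\log y\le y-1$.

Second, $\mathbb E\|\xi\|^{2d}=d(d+2)\cdots(3d-2)\le(2d)^d$ by the AM–GM inequality. For $H$ with independent $\mathcal N(0,1/m)$ entries and any fixed $z$, this gives
$$\big(\mathbb E\|Hz\|^{2m}\big)^{1/(2m)}\le\sqrt2\,\|z\|.\tag{4}$$

Concavity also gives $1-4^{-x}\ge x$ for $0\le x\le1/2$.

A set is *$t$-separated* if its pairwise distances exceed $t$. Every point of a set lies within distance $t$ of any maximal $t$-separated subset. The first lemma is the usual volume bound for such subsets.

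**Lemma A.1.** *Let $S$ be a positive definite $P\times P$ matrix. A $t$-separated subset of $\{x:x^\top S^{-1}x\le1\}$ has at most $\big(2+\frac4t\sqrt{\operatorname{tr}S/P}\big)^P$ points.*

*Proof.* Let $M=S+(t/2)^2I_P$ and $E=\{x:x^\top M^{-1}x\le1\}$. Then $E$ contains both the given ellipsoid and the ball of radius $t/2$ about the origin. The disjoint balls of radius $t/2$ about the separated points therefore lie in $2E$. By volume comparison and AM–GM, their number is at most
$$(4/t)^P\sqrt{\det M}\le(4/t)^P\big(\operatorname{tr}S/P+t^2/4\big)^{P/2}\le\Big(2+\tfrac4t\sqrt{\operatorname{tr}S/P}\Big)^P.\qquad\square$$

**Lemma A.2.** *Let $0<q\le1$ and $m\ge4P/q$, and let $H$ have independent $\mathcal N(0,1/m)$ entries. Suppose that $U\subset\mathbb R^P$ lies within distance $t>0$ of a point $c\in U$. Suppose that $F:U\to\mathbb R^n$ satisfies $\|F(x)-F(y)\|\le\Lambda\|x-y\|^q$ on $U$, with $\Lambda>0$. Then*
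$$R=\sup_{x\in U}\|H(F(x)-F(c))\|\qquad\text{satisfies}\qquad\|R\|_{L^{2m}}\le\frac8q\,\Lambda t^q.$$

*Proof.* Fix $P,m,n,q$. Let $W$ be the supremum of $\|R\|_{L^{2m}}/(\Lambda t^q)$ over all $(U,c,t,F,\Lambda)$ satisfying the hypotheses. Each $R$ is continuous in $H$ and at most $\|H\|_F\Lambda t^q$, so $W<\infty$.

Take any such data, and a maximal $(t/2)$-separated subset $Y$ of $U$. Lemma A.1 with $S=t^2I_P$ gives $|Y|\le10^P$. By the triangle inequality, $R\le\max_{y\in Y}Z_y$, where
$$Z_y=\|H(F(y)-F(c))\|+\sup_{x\in U,\ \|x-y\|\le t/2}\|H(F(x)-F(y))\|.$$
Apply (4) to the first term, and the definition of $W$ at radius $t/2$ to the second. This gives
$$\|Z_y\|_{L^{2m}}\le(\sqrt2+2^{-q}W)\Lambda t^q.$$
Now $\mathbb ER^{2m}\le\sum_y\mathbb EZ_y^{2m}$, and $|Y|^{1/(2m)}\le10^{q/8}\le2^{q/2}$. Taking the supremum over the data yields
$$W\le2^{q/2}(\sqrt2+2^{-q}W)\le2+2^{-q/2}W.$$
Since $W$ is finite and $1-2^{-q/2}\ge q/4$, it follows that $W\le8/q$. $\square$

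**Proof of Lemma 4.1.** The styles are independent, so $\tilde w\sim p_w$. By Markov's inequality applied to squares, P1 fails with probability at most $(a^2+b)/(Ka^2)$, and P2 at $t=\epsilon$ fails with probability at most $1/K$. The variable $\|\mathrm{LReL}_\alpha(\tilde w)-\bar v\|_\Sigma$ is the norm of a standard Gaussian vector in $\mathbb R^K$. By (3), it exceeds $r$ with probability at most $1/K$. This proves the first bound.

By AS2, AS3 and Markov's inequality, P2\* fails with probability at most
$$\sum_{j\ge0}\frac{\beta(2^{-j}\epsilon)^2}{A^24^{-jq}\Delta^2}\le\frac1K\sum_{j\ge0}4^{-jq}\le\frac1{qK}.\qquad\square$$

**Proof of Lemma 4.2.** Set
$$\ell=\epsilon/\sqrt K,\qquad\theta=\Big(\frac q{192A}\Big)^{1/q},\qquad t=\theta\ell.$$

*The Hölder bound.* Let $w,w'\in\tilde B_*$ with $\|w-w'\|=s\ell$ and $0<s\le1$. Rounding $s$ up to a power of two in P2\* gives $\phi(s\ell;w)\le\phi(s\epsilon;w)\le2As^q\Delta$. Together with P1, this gives
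$$\|G(w')-G(w)\|\le s\delta+2As^q\Delta\le3A\Delta s^q.\tag{5}$$

*The net.* Let $N$ be a maximal $t$-separated subset of $\tilde B_*$. The map $w\mapsto(\mathrm{LReL}_\alpha(w)-\bar v)_I$ does not decrease distances on $B$. It sends $B$ into the ellipsoid of Lemma A.1 with $S=r^2\Sigma_{II}$. Since the blocks of $\Sigma$ are equal, $\operatorname{tr}S/P=r^2\sigma^2/K$. Hence, by (1),
$$|N|\le\Big(2+\frac{4ar\sigma}{\theta\delta}\Big)^P\le e^{\tau^2m/8}.$$

*The union bound.* For $c\in N$, let $U_c=\{w\in\tilde B_*:\|w-c\|\le t\}$. This set lies in a $P$-dimensional affine space and has diameter at most $2t\le\ell$. Also, (1) implies $m\ge4P/q$. By (5), Lemma A.2 therefore applies to $G$ on $U_c$ with $\Lambda=3A\Delta\ell^{-q}$, and its bound is $24A\Delta\theta^q/q=\Delta/8$. By Markov's inequality,
$$\sup_{w\in U_c}\|H(G(w)-G(c))\|\le\Delta/4\tag{6}$$
except with probability $4^{-m}\le e^{-\tau^2m/2}$. For each pair $c,c'\in N$, (3) gives
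$$\|H(G(c)-G(c'))\|\ge(1-\tau)\|G(c)-G(c')\|\tag{7}$$
except with probability $e^{-\tau^2m/2}$. There are at most $|N|+\binom{|N|}2\le|N|^2$ conditions. All of them hold with probability at least $1-e^{-\tau^2m/4}$.

On this event, take $w,w'\in\tilde B_*$, and choose $c,c'\in N$ with $w\in U_c$ and $w'\in U_{c'}$. By (5), both $\|G(w)-G(c)\|$ and $\|G(w')-G(c')\|$ are at most $\Delta/4$. Then (6) and (7) give
$$\begin{aligned}\|H(G(w)-G(w'))\|&\ge(1-\tau)\|G(c)-G(c')\|-\Delta/2\\&\ge(1-\tau)\|G(w)-G(w')\|-\Delta.\qquad\square\end{aligned}$$

**Proof of Theorem 4.1.** By Lemma 4.1, $\tilde f\in G(T)$ with probability $1-O(1/K)$. In that case, minimality gives $\|g-H\hat f\|\le\|g-H\tilde f\|=\|\mathbf n\|$. The S-REC then yields
$$\gamma\|\hat f-\tilde f\|-\Delta\le\|H(\hat f-\tilde f)\|\le2\|\mathbf n\|,$$
which proves (i). For (ii), apply Lemma 4.2 conditionally on $w,w^{\rm PI}$ and add the failure probabilities. $\square$

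## Appendix B. Additional Examples

These examples justify the distinction made in Notation 4.1. They are not used in the proof. In both, $\bar v=0$ and $\Sigma=I_K$, so the coordinates of $w$ are independent with densities at most $\alpha$. In both, AS3 holds with $A=1$ and $q=1/2$.

### B.1 The Gaussian S-REC can fail on $\tilde B_1$

Let $P\ge3$, $\beta(t)=t$ and $r=2\sqrt K$. Suppose that $\|\mathrm{LReL}_\alpha(w^{\rm PI})\|\le r-1$, as is typical. Fix $0<\epsilon\le1/(4\alpha)$ with $(2+\sqrt K)\epsilon<1-\tau$, and then fix any $m$.

Let $Y$ be a finite $n^{-2}$-net of the ball of radius $\epsilon/2$ in $\mathbb R^{n-1}$. Using disjoint bumps, choose a smooth map $\psi$ from $\mathbb R^3$ into this ball, supported in the unit ball, that takes each value in $Y$ at a point where its derivative vanishes. With $x$ denoting the first three free coordinates, put
$$G(w)=(x_1,\psi(x/\rho)).$$

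If $\|x\|\le2\rho$, then $\phi(t;w)\le2\operatorname{Lip}(\psi)t/\rho$. Otherwise, $\phi(t;w)\le\frac\epsilon2\mathbf 1\{\|x\|\le2t\}$. Consequently, for a constant $C$ depending on $\psi$ and $\alpha$,
$$\mathbb E\phi(t;w)^2\le(C\rho+4\alpha^2\epsilon^2)t^2,\qquad\mathbb E(\|J(w)\|_F-1)^2\le C\rho.$$
For sufficiently small $\rho\le\min(n^{-2},1/\alpha)$, AS1 and AS2 hold with $1\le a\le2$ and $b=1$. Set $\delta=a\epsilon$. Then $\Delta\le(2+\sqrt K)\epsilon$, and the right side of (1) does not depend on $n$.

Setting the other free coordinates to zero shows that $G(\tilde B_1)$ contains $(1,0)$ and, for each $y\in Y$, a point $(u_y,y)$ with $|u_y|\le\rho$. Indeed, the corresponding latent points have $\|J\|_F=1$ and $\phi(\epsilon;w)\le\epsilon$.

Write $H=[h\ \ H']$ and let $n\to\infty$. By the law of large numbers, $(m/n)H'H'^\top\to I_m$. With probability tending to one, therefore, $\|H\|_F\le n$ and $h=H'z$ for some $\|z\|\le\epsilon/2$. For $y\in Y$ nearest to $z$, the points $(1,0)$ and $(u_y,y)$ are at least $1-n^{-2}$ apart, while their measurements differ by at most $2/n$. This violates $\text{S-REC}(G(\tilde B_1),1-\tau,\Delta)$ for large $n$.

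### B.2 The set $\tilde B_\infty$ can be empty

Let $\beta(t)=t^{3/2}$ and $\delta=a$, so that $\epsilon=1$. Let $x$ be one free coordinate. Given $p>0$, choose finitely many smooth functions $\chi_j:\mathbb R\to[0,1]$ with bounded first and second derivatives, each supported in an interval of probability at most $p$. Choose them to overlap so that, for some $\ell_0>0$, every interval of length $\ell_0$ lies in some set $\{\chi_j=1\}$.

For distinct negative powers of two $\ell_j\le\ell_0$, and identifying $\mathbb C$ with $\mathbb R^2$, put
$$u_j(x)=\chi_j(x)\ell_j^{3/2}e^{ix/\ell_j},\qquad G(w)=\big(x,\ 3\sqrt K\,(u_j(x))_j\big).$$
If the $\ell_j$ are small, then $|u_j'|\le2\ell_j^{1/2}$ and $|u_j''|\le4\ell_j^{-1/2}$, and AS1 holds with $a\ge1$ and $b=1$.

The squared linearization error of $u_j$ at scale $t$ is at most $16t^3\min(t/\ell_j,\ell_j/t)$. It vanishes outside an event of probability at most $p+2\alpha t$. Since $\sum_j\min(t/\ell_j,\ell_j/t)\le4$,
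$$\mathbb E\phi(t;w)^2\le144K\Big(4p+2\alpha\sum_j\ell_j\Big)t^3.$$
Thus AS2 holds when $p$, and then the $\ell_j$, are chosen small enough.

However, every $x$ has an index $j$ with $\chi_j=1$ on $[x,x+\ell_j]$. For that index,
$$\phi(\ell_j;w)\ge3\sqrt K\,|e^i-1-i|\,\ell_j^{3/2}>\sqrt K\beta(\ell_j).$$
Every point therefore violates P2 at some dyadic scale, and $\tilde B_\infty$ is empty.
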